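# Multiplier Rules for Nonsmooth Operator Constraints Approximated at a Single Point

Claude

*Autonomous unpublished manuscript*

Untersucht werden Multiplikatorenregeln für Nebenbedingungen $G(x)\in -L$ in Banachräumen, wenn $G$ nur in einem Punkt eine stetige obere konvexe Approximation besitzt. Bei reflexivem Urbildraum, skalar schwach unterhalbstetigem $G$ und einer auf beschränkten Mengen gleichmäßigen Approximation genügt die Robinson-Bedingung für jeden abgeschlossenen konvexen Kegel $L$. Für alle stetigen $G$ genügt sie, bei nichttrivialem Linearisierungskegel, genau dann, wenn $L$ kompakt epi-Lipschitzsch ist.

Изучаются правила множителей для ограничений $G(x)\in -L$ в банаховых пространствах, когда непрерывная верхняя выпуклая аппроксимация $G$ задана лишь в одной точке. Если пространство аргументов рефлексивно, $G$ скалярно слабо полунепрерывен снизу и аппроксимация равномерна на ограниченных множествах, то условие Робинсона достаточно для любого замкнутого выпуклого конуса $L$. Для всех непрерывных $G$ оно достаточно (при нетривиальном линеаризованном конусе) тогда и только тогда, когда $L$ компактно эпилипшицев.

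Multiplier rules are studied for constraints $G(x)\in -L$ in Banach spaces when a continuous upper convex approximation of $G$ is given at one point only. If the domain is reflexive, $G$ is scalarly weakly lower semicontinuous and the approximation is uniform on bounded sets, then Robinson's condition suffices for every closed convex cone $L$. If the linearizing cone is nontrivial, it suffices for all continuous $G$ exactly when $L$ is compactly epi-Lipschitzian.

## 1. Introduction

Upper convex approximations (NEUSTADT [18], PŠENIČNYJ [19]) describe a mapping at a single point and do not compare its values at two neighbouring points. SCHEFFLER and SCHIROTZEK [22] proved that this information yields a multiplier rule for the constraint $G(x)\in -L$, where $G:E\to F$, if the closed convex cone $L$ has interior points. This excludes operator equations and pointwise inequalities in $\mathscr L^2$. For such constraints their Theorem 5 has to assume that the approximation $H$ satisfies

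$$H^{-1}[-L-\mathbf R_+G(x_0)]\subset T(G^{-1}[-L];x_0). \tag{1}$$

They also use the regularity condition

$$H[E]+L+\mathbf R_+G(x_0)=F, \tag{2}$$

which by a result of GLOVER [9] turns their asymptotic optimality condition into an exact one. They obtain (1) from a condition of this kind in two cases: if $L$ has interior points, and if $G$ is continuously differentiable (ROBINSON [20], ZOWE and KURCYUSZ [24]). We ask when (2) implies (1) and the Karush-Kuhn-Tucker conditions. For Banach spaces and continuous $H$ we give three answers.

First, let $E$ be reflexive, let $G$ be scalarly weakly lower semicontinuous, and let the approximation be uniform on bounded sets. Then (2) suffices for *every* closed convex cone (Theorems 1 and 2 in Section 4). The semicontinuity that is commonly used to prove existence of a solution thus replaces continuity of the derivative. Theorem 1 also covers nonsmooth operator equations.

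Second, suppose that the left-hand side of (1) is not $\{o\}$. Then (1), or the multiplier rule, holds for all continuous $G$ with approximation $H$ if and only if (2) holds and $L+V=F$ for some finite-dimensional subspace $V$ (Theorem 4 in Section 5). For Lipschitz $G$ and $H$ the criterion is the same, provided that $F$ is separable or $E$ is a Hilbert space. If there is no such $V$, a continuous perturbation of any prescribed order makes $x_0$ the only feasible point (Theorem 3). For such cones no expansion of finite order at $x_0$ can exclude optimality within the class of continuous operators.

Third, the first answer is false in every nonreflexive space $E$ (Theorem 5).

Multiplier rules based on approximations at one point go back, for finitely many equations, to HALKIN [10]. IOFFE [12] treated finitely many Lipschitz constraints, and HURWICZ and RICHTER [11] studied minimal constraint qualifications. The sufficiency part of our second answer follows the method of [10, 12]. BACHIR and BLOT [1] admit infinitely many Gâteaux differentiable inequalities, but the closed convex cones they treat have interior points. For general cones one usually requires information at all points near $x_0$; see FABIAN and PREISS [8] and BIVAS, KRASTANOV and RIBARSKA [4]. Fixed point theorems give covering results in finite dimensions [6] and on compact domains [7]. For a weakly continuous equation with right-invertible derivative, (1) follows directly from the Schauder-Tychonoff theorem (cf. LAKZIAN [16]).

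On the negative side, the case $L=\{o\}$ reflects the failure of Brouwer's theorem in infinite dimensions (KAKUTANI [14], KLEE [15], BENYAMINI and STERNFELD [3]; see also SAINT RAYMOND [21]). For general $L$ one has to avoid an unbounded cone which may span the whole space, and this needs another construction. To our knowledge the rule for arbitrary cones and the two characterizations are new.

## 2. Notation

We follow [22]. The spaces $E,F$ are real Banach spaces with duals $E',F'$ and zero element $o$. Further $L\subset F$ is a closed convex cone, and $L^*$ consists of all $u\in F'$ that are nonnegative on $L$. The closed unit ball of any space is written $B$, and $T(S;x_0)$ is the contingent cone to $S$ at $x_0$. A *polytope* is the convex hull of a non-empty finite set. In $\ell^r(I)$ the index set is arbitrary and $1\le r<\infty$, so all Hilbert spaces are included. We put

$$\Delta G(\lambda,x_0,y)=\lambda^{-1}[G(x_0+\lambda y)-G(x_0)].$$

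A positively homogeneous $H:E\to F$ is *$L$-sublinear* if $u\circ H$ is sublinear for all $u\in L^*$. Such an $H$ belongs to the set $A_L(G;x_0)$ of *upper convex approximations* if

$$\operatorname{dist}\big(\Delta G(\lambda,x_0,y')-H(y),-L\big)\to0\quad\text{as }(y',\lambda)\to(y,+0) \tag{3}$$

for every $y\ne o$. For functionals we take $F=\mathbf R$ and $L=\mathbf R_+$.

We call $G$ *(weakly) $L^*$-lower semicontinuous* on a set if all $u\circ G$, $u\in L^*$, are (weakly) lower semicontinuous there. "Near $x_0$" means on some closed ball centered at $x_0$. On a ball of a reflexive space it is enough to test sequences, by the Eberlein-Šmulian theorem.

## 3. Uniform upper convex approximations

A $\{o\}$-sublinear operator is linear. In order to include nonsmooth equations we therefore approximate the functionals $u\circ G$ individually, as in the theory of fans (cf. [12]).

**Definition 1:** A *scalar model* is a function $p:L^*\times E\to\mathbf R$ such that each $p(u,\cdot)$ is sublinear and each $p(\cdot,y)$ is positively homogeneous and weak\*-upper semicontinuous on bounded sets. It *approximates $G$ at $x_0$ uniformly on* $Y\subset E$ if for each $\varepsilon>0$ there is a $\delta>0$ with

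$$\langle u,\Delta G(\lambda,x_0,y)\rangle\le p(u,y)+\varepsilon\|u\|\qquad(u\in L^*,\ y\in Y,\ 0<\lambda<\delta). \tag{4}$$

We identify an $L$-sublinear $H$ with the scalar model $\langle u,H(y)\rangle$. For instance, a Fréchet derivative approximates uniformly on bounded sets.

**Lemma 1:** *Each $H\in A_L(G;x_0)$ approximates $G$ at $x_0$ uniformly on polytopes.*

**Proof:** Let $E_1\subset E$ be a finite-dimensional subspace. Expanding in a basis and using sublinearity, we find $\kappa$ with

$$\langle u,H(y)-H(y')\rangle\le\langle u,H(y-y')\rangle\le\kappa\|u\|\,\|y-y'\|\qquad(u\in L^*;\ y,y'\in E_1).$$

Given $\varepsilon$, this and (3) show that (4) holds, with some $\delta$, on a neighbourhood in $E_1$ of each unit vector of $E_1$. By compactness it holds on the unit sphere of $E_1$. The identity $\Delta G(\lambda,x_0,ty)=t\,\Delta G(t\lambda,x_0,y)$ extends the uniformity to bounded subsets of $E_1$ ∎

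The next lemma is a variant of the two-function minimax inequality of LIU [17] and SIMONS [23]. We include the usual fixed point proof.

**Lemma 2:** *Let $Y\subset E$ be non-empty, convex and weakly compact, and let $\Psi:Y\to F$ be weakly $L^*$-lower semicontinuous. Let $b:L^*\times Y\to\mathbf R$ be norm upper semicontinuous in $u$ and convex in $y$, with $\langle u,\Psi(y)\rangle\le b(u,y)$. If for each $u\in L^*\setminus\{o\}$ there is a $y\in Y$ with $b(u,y)<0$, then $\Psi(y)\in-L$ for some $y\in Y$.*

**Proof:** Otherwise the weakly open subsets $\{y\mid\langle u,\Psi(y)\rangle>0\}$, $u\in L^*$, cover $Y$. Take a finite subcover, given by $u_1,\dots,u_m$, and a subordinate weakly continuous partition of unity $(\alpha_i)$. Then $U(y)=\sum\alpha_i(y)u_i$ satisfies $\langle U(y),\Psi(y)\rangle>0$. Hence $U[Y]$ is a norm compact subset of $L^*\setminus\{o\}$.

Cover $U[Y]$ by finitely many relatively open sets $\{u\mid b(u,y_j)<0\}$ and take a subordinate partition of unity $(\beta_j)$. By convexity, $X(u)=\sum\beta_j(u)y_j$ satisfies $b(u,X(u))<0$. The mapping $X\circ U$ sends the convex hull of the $y_j$ continuously into itself and so has a fixed point $y$. Now

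$$0<\langle U(y),\Psi(y)\rangle\le b(U(y),y)<0,$$

a contradiction ∎

We turn to the cones for which polytopes will suffice.

**Lemma 3:** *The following statements are equivalent:*

(i) *$V+L=F$ for some finite-dimensional subspace $V$.*

(ii) *$Z+L=F$ for some $\sigma$-compact set $Z$.*

(iii) *$B\subset P+L$ for some polytope $P$.*

**Proof:** The implications (iii) ⇒ (i) ⇒ (ii) are clear. Assume (ii). The sum of a compact set and $L$ is closed. Baire's theorem, followed by a translation and a dilation, therefore gives a compact $C$ with $B\subset C+L$. Choose a polytope $Q\ni o$ with $C\subset Q+\frac12B$. Iterating $B\subset Q+L+\frac12B$ yields $B\subset 2Q+L+2^{-n}B$ for all $n$. Since $2Q+L$ is closed, (iii) follows ∎

**Definition 2:** The cone $L$ is *compactly epi-Lipschitzian* if it has these properties.

This agrees with the established use of the term, and such equivalences are known from BORWEIN, LUCET and MORDUKHOVICH [5]. Examples are cones with interior points, cones in finite-dimensional spaces, and finite products of these. Statement (iii) implies

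$$\|u\|\le\nu(u):=\max_{z\in P}|\langle u,z\rangle|\qquad(u\in L^*), \tag{5}$$

so $L^*$ contains no weak\*-null net of unit vectors. Consequently, in infinite dimensions the cone $\{o\}$ and the positive cones of $c_0$, $\ell^r$ and $\mathscr L^r$ $(r<\infty)$ are not compactly epi-Lipschitzian.

## 4. Optimality conditions

Let $f:E\to\mathbf R$ and $G:E\to F$ be given, and let $M\subset E$ be convex. Our problem is

(P) Minimize $f(x)$ on $S=\{x\in M\mid G(x)\in-L\}$.

Fix $x_0\in S$ and a scalar model $p$, and write

$$g_0=G(x_0),\qquad N=M-x_0,\qquad q(u,y)=\langle u,g_0\rangle+p(u,y).$$

We work under one of the following hypotheses.

(A) $E$ is reflexive, $M$ is closed, $G$ is weakly $L^*$-lower semicontinuous near $x_0$, and $p$ approximates $G$ at $x_0$ uniformly on bounded sets.

(B) $L$ is compactly epi-Lipschitzian, $G$ is $L^*$-lower semicontinuous near $x_0$, and $p$ approximates $G$ at $x_0$ uniformly on polytopes.

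A *test set* is a non-empty bounded closed convex subset of $N$ in case (A), and a polytope in $N$ in case (B). Test sets are weakly compact. The convex hull of a test set and finitely many points of $N$ is again a test set.

Let $Y$ be a test set and $\varepsilon>0$. For all sufficiently small $\lambda\in(0,1)$ we have $x_0+\lambda Y\subset M$, and

$$\Psi_\lambda(y)=\lambda^{-1}G(x_0+\lambda y)$$

is weakly $L^*$-lower semicontinuous on $Y$. Since $\langle u,g_0\rangle\le0$, inequality (4) gives, for small $\lambda$,

$$\langle u,\Psi_\lambda(y)\rangle\le q(u,y)+\varepsilon\|u\|\qquad(u\in L^*,\ y\in Y). \tag{6}$$

Our regularity condition is the following.

(R) There is a $c>0$ such that for each $u\in L^*$ some $y\in N\cap B$ satisfies $q(u,y)\le-c\|u\|$.

**Lemma 4:** (i) *Condition* (R) *holds if $p$ is given by an $L$-sublinear $H$ with*

$$H[\mathbf R_+N]+L+\mathbf R_+g_0=F. \tag{7}$$

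(ii) *Assume either* (A) *and* (R), *or* (B) *and that no $u\in L^*\setminus\{o\}$ satisfies $q(u,\cdot)\ge0$ on $N$. Then there are a test set $W$ and a $c>0$ such that*

$$\text{for each }u\in L^*\text{ some }w\in W\text{ satisfies }q(u,w)\le-c\|u\|. \tag{8}$$

**Proof:** (i) The set $D=g_0+H[N\cap B]+L$ is convex and contains $o$. Write any $z\in F$ as $z=H(y)+l+\mu g_0$ according to (7). For small $t>0$,

$$tz=g_0+H(ty)+\big(tl-(1-t\mu)g_0\big)\in D.$$

Thus $D$ is absorbing, and $\operatorname{cl}D\supset 2cB$ for some $c>0$ by Baire's theorem. For $u\in L^*$ the infimum of $q(u,\cdot)$ on $N\cap B$ equals that of $u$ on $D$, which is at most $-2c\|u\|$.

(ii) In case (A) take $W=N\cap B$. In case (B) the set $\{u\in L^*\mid\nu(u)=1\}$ is weak\*-compact by (5). It is covered by the relatively open sets $\{u\mid q(u,y)<-c\}$, where $y\in N$ and $c>0$. Hence there are $y_1,\dots,y_m\in N$ and $c>0$ with $\min_jq(u,y_j)\le-c\nu(u)\le-c\|u\|$ on $L^*$. Let $W$ be the convex hull of the $y_j$ ∎

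We can now prove the multiplier rule. In case (A) it imposes no condition on $L$.

**Theorem 1:** *Assume* (A) *or* (B). *Let $x_0$ be a local solution of* (P), *and let the continuous sublinear functional $h$ approximate $f$ at $x_0$ uniformly on each test set. If* (R) *holds, then there is a $u\in L^*$ with*

$$\langle u,G(x_0)\rangle=0,\qquad h(y)+p(u,y)\ge0\quad\text{for all }y\in M-x_0. \tag{9}$$

*In case* (B), *whether or not* (R) *holds, there is a nonzero $(\beta,u)\in\mathbf R_+\times L^*$ with*

$$\langle u,G(x_0)\rangle=0,\qquad \beta h(y)+p(u,y)\ge0\quad\text{for all }y\in M-x_0. \tag{10}$$

**Proof:** Conditions (10) are equivalent to $\beta h+q(u,\cdot)\ge0$ on $N$, as one sees by inserting $y=o$. If some nonzero $u\in L^*$ satisfies $q(u,\cdot)\ge0$ on $N$, then (R) fails and (10) holds with $\beta=0$. By Lemma 4 it therefore remains to deduce (9) from (8).

Suppose that no $u\in L^*$ satisfies (9). Choose $a\ge0$ with $h\le a$ on $W$, and put $r=2(a+1)/c$. By weak\*-compactness there are $y_1,\dots,y_m\in N$ and $\alpha\in(0,1]$ such that

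$$\min_j\,[h(y_j)+q(u,y_j)]<-\alpha\qquad(u\in L^*,\ \|u\|\le r).$$

Let $Y$ be the convex hull of $W$ and the $y_j$. Put $\varepsilon=\min\{\alpha/(1+r),\,c/2\}$ and

$$b((\beta,u),y)=\beta\,(h(y)+\varepsilon)+q(u,y)+\varepsilon\|u\|.$$

We claim that for each nonzero $(\beta,u)\in\mathbf R_+\times L^*$ this is negative at some $y\in Y$. By homogeneity we may take $\beta\in\{0,1\}$. If $\beta=0$, the point $w$ in (8) gives a value at most $-c\|u\|/2$. If $\beta=1$ and $\|u\|>r$, it gives a value at most $a+1-c\|u\|/2<0$. If $\beta=1$ and $\|u\|\le r$, some $y_j$ gives a value less than $-\alpha+\varepsilon(1+r)\le0$.

By (6), for all small $\lambda$ Lemma 2 applies to the cone $\mathbf R_+\times L$ and the operator $y\mapsto(h(y)+\varepsilon,\Psi_\lambda(y))$. It yields $y_\lambda\in Y$ with $x_0+\lambda y_\lambda\in S$ and $h(y_\lambda)\le-\varepsilon$. For small $\lambda$ we then have $\Delta f(\lambda,x_0,y_\lambda)\le-\varepsilon/2$. Since $Y$ is bounded, $x_0$ is not a local solution, a contradiction ∎

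For an $L$-sublinear $H$ we introduce the *linearizing cone*

$$K=\{y\in\mathbf R_+N\mid H(y)\in-L-\mathbf R_+g_0\}.$$

The next result establishes (1). It also removes the uniformity assumption on $f$.

**Theorem 2:** *Assume* (A) *or* (B), *where $p$ is given by an $L$-sublinear $H$ satisfying* (7). *Then*

$$\lim_{\lambda\to+0}\lambda^{-1}\operatorname{dist}(x_0+\lambda y,S)=0\qquad\text{for all }y\in K,$$

*and in particular $K\subset T(S;x_0)$. If moreover $H$ is $L^*$-lower semicontinuous and $x_0$ is a local solution of* (P), *then for each continuous $h\in A_{\mathbf R_+}(f;x_0)$ there is a $u\in L^*$ satisfying* (9).

**Proof:** Replacing $y\in K$ by a small positive multiple, we may assume that $y\in N$ and $g_0+H(y)\in-L$. Thus $q(\cdot,y)\le0$. Take $W$ and $c$ from Lemma 4, fix $\eta\in(0,1)$, and consider the test set $Y=(1-\eta)y+\eta W$. Put

$$b(u,y')=q(u,y')+\tfrac12\eta c\|u\|.$$

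By (8) and convexity, for each $u\in L^*$ the function $b(u,\cdot)$ takes a value at most $-\frac12\eta c\|u\|$ on $Y$. By (6) and Lemma 2, the set $x_0+\lambda Y$ meets $S$ for all small $\lambda$. Hence

$$\limsup_{\lambda\to+0}\lambda^{-1}\operatorname{dist}(x_0+\lambda y,S)\le\eta\sup_{w\in W}\|w-y\|.$$

Letting $\eta\to0$ proves the first assertion.

If $x_0$ is a local solution, this assertion and (3) give $h\ge0$ on $K$. So $x_0$ also solves the problem with objective $h(x-x_0)$ and constraint operator $g_0+H(x-x_0)$. The difference quotients of these mappings are $h$ and $H$, and the convex lower semicontinuous functionals $u\circ H$ are weakly lower semicontinuous. Theorem 1 applied to this problem gives (9) ∎

**Remarks:** 1. If $p(u,\cdot)$ is lower semicontinuous, it is continuous. By the sum rule, the inequality in (9) then says that some element of $\partial h(o)+\partial p(u,\cdot)(o)$ is nonnegative on $M-x_0$. No closure operation occurs.

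2. For $M=E$, Theorem 2 shows that under (A) or (B) the hypothesis (1) in [22: Theorem 5] follows from (2).

3. For $F=\mathbf R^m$ and Lipschitz $G$, the Michel-Penot derivatives of the functionals $u\circ G$ form a scalar model satisfying (B). Theorem 1 then gives the rule of IOFFE [12].

4. The proofs in case (A) remain valid for a dual space $E$ with its weak\* topology. One has to assume that $M$ is weak\*-closed and that $h$, $u\circ G$ and, for the last part of Theorem 2, $u\circ H$ are weak\*-lower semicontinuous.

5. Case (A) includes equations that are neither Lipschitz nor directionally differentiable. Let $E=H_0^1(0,1)\times\mathscr L^2(0,1)$, $F=H^{-1}(0,1)$, $L=\{o\}$, $x_0=o$ and
$$G(z,v)=-(a(z)z')'+\varphi(z)-v,$$
where $a,\varphi$ are continuous, $a(0)=1$, and $|\varphi(s)|\le\kappa|s|$ with $\kappa<\pi^2$. Let $M$ restrict $v$ to a closed convex set containing $o$. Then (A) holds with
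$$p(u,(z,v))=\int_0^1(u'z'+\kappa|u||z|-uv),$$
and the choice $z=-u/\|u\|$, $v=o$ verifies (R).

## 5. Necessity of the hypotheses

From now on $M=E$, and in the proofs we take $x_0=o$. To avoid a cone, we first deform the operator so that its values lie in a family of $\sigma$-compact sets. The following lemma then pushes all these sets off the cone simultaneously.

For a set $I$, let $\Lambda$ consist of the finitely supported $\alpha\in\ell^1(I)$ with $\alpha\ge0$ and $\|\alpha\|\le1$.

**Lemma 5:** *Let $L$ not be compactly epi-Lipschitzian, and let a $\sigma$-compact set $Z_J\subset F$ be given for each finite $J\subset I$. Then there is a Lipschitz mapping $\psi:\Lambda\to2B$ such that*

$$z+t\psi(\alpha)\notin-L\qquad(\alpha\in\Lambda,\ z\in Z_{\operatorname{supp}\alpha},\ t>0). \tag{11}$$

**Proof:** We choose vectors $e_J$ by induction on $|J|$, beginning with $J=\emptyset$. Let $V_J$ be the linear span of $Z_J$ and all $e_{J'}$ with $J'\subsetneq J$. This subspace is $\sigma$-compact, so the cone $V_J-L$ differs from $F$ by Lemma 3. Take $e_J\notin V_J-L$ with $\|e_J\|=2^{-|J|}$. Define

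$$\psi(\alpha)=\sum_J\alpha^Je_J,\qquad\alpha^J=\prod_{i\in J}\alpha_i,\quad\alpha^\emptyset=1.$$

For $\alpha,\beta\in\Lambda$, summing over ordered $n$-tuples and changing one factor at a time gives

$$\sum_{|J|=n}\alpha^J\le1,\qquad\sum_{|J|=n}|\alpha^J-\beta^J|\le n\|\alpha-\beta\|.$$

Hence $\|\psi(\alpha)\|\le2$, and $\psi$ is Lipschitz with constant $\sum n2^{-n}=2$. For $J=\operatorname{supp}\alpha$ the vector in (11) belongs to $t\alpha^Je_J+V_J$. Since $t\alpha^J>0$, this set misses $-L$ ∎

For Lipschitz examples we need a Lipschitz way of cutting off small coordinates. Put $\theta(s)=\min\{1,\max\{0,2-s\}\}$.

**Lemma 6:** *Let $E=\ell^r(I)$. There are Lipschitz mappings $C:E\to2B\subset E$ and $\alpha:E\to\Lambda$ such that $x-C(x)$ and $\alpha(x)$ have the same finite support for each $x$.*

**Proof:** For $a\ge0$ let $m(x,a)$ be the norm of $(\min\{|x_i|,a\})_{i\in I}$. It is Lipschitz in $x$ with constant 1. It is nondecreasing in $a$ and tends to 0 as $a\to0$, whereas $m(x,a)/a$ is nonincreasing. Moreover,

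$$\text{the restriction of }x\text{ to }\{i\mid m(x,|x_i|)\le s\}\text{ has norm at most }s. \tag{12}$$

Indeed, its restriction to a finite subset $J$ of this set has norm at most $m(x,\max_J|x_i|)\le s$.

Put $\varphi_x(s)=s\,\theta(m(x,|s|))$ and $C(x)_i=\varphi_x(x_i)$. Then $\|C(x)\|\le2$ by (12). The vector $x-C(x)$ has finite support because $\varphi_x(s)=s$ for small $|s|$.

Let $0<a<a'$. If $m(x,a)\ge2$, then $\varphi_x(a)=\varphi_x(a')=0$. Otherwise

$$|\varphi_x(a')-\varphi_x(a)|\le(a'-a)+a\,[m(x,a')-m(x,a)]\le(1+m(x,a))(a'-a).$$

So the odd function $\varphi_x$ is Lipschitz with constant 3. Now let $\|x-x'\|\le1$ and write

$$C(x)_i-C(x')_i=[\varphi_x(x_i)-\varphi_{x'}(x_i)]+[\varphi_{x'}(x_i)-\varphi_{x'}(x_i')].$$

The first bracket has modulus at most $\|x-x'\|\,|x_i|$ and vanishes if $m(x,|x_i|)>3$. With (12) we get $\|C(x)-C(x')\|\le6\|x-x'\|$. Subdividing segments extends this estimate to all $x,x'$.

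Finally, with $y=x-C(x)$, put $\alpha(x)_i=(|y_i|/(1+\|y\|))^r$. The mapping $y\mapsto y/(1+\|y\|)$ is Lipschitz. By Hölder's inequality, so is $z\mapsto(|z_i|^r)$ from the unit ball of $\ell^r(I)$ into $\ell^1(I)$. Hence $\alpha$ is Lipschitz ∎

**Theorem 3:** *Let $L$ not be compactly epi-Lipschitzian, let $G_0:E\to F$ be continuous with $G_0(x_0)\in-L$, and let $k\ge2$.*

(i) *There is a continuous $G:E\to F$ with*

$$\|G(x)-G_0(x)\|\le\|x-x_0\|^k\quad(x\in E),\qquad G^{-1}[-L]=\{x_0\}. \tag{13}$$

(ii) *If $E=\ell^r(I)$ and $G_0$ is Lipschitz, then $G$ can be chosen Lipschitz.*

(iii) *If $E=\ell^2(\mathbf N)$ and $G_0$ is Lipschitz and of class $C^\infty$, then $G$ can be chosen Lipschitz, everywhere Fréchet differentiable, and of class $C^\infty$ outside $x_0$.*

**Proof:** Let $\rho=\rho(x)=\varepsilon\|x\|^k/(1+\|x\|^k)$ with a small $\varepsilon>0$. In each case we put $G(o)=G_0(o)$.

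(i) The open sets $\{x\mid\|G_0(x)-a\|<\rho(x)\}$, $a\in F$, cover $E\setminus\{o\}$. Let $\alpha(x)=(\alpha_i(x))_{i\in I}$ be a subordinate locally finite partition of unity, with corresponding points $a_i\in F$. Then $\alpha$ is continuous into $\Lambda$. Apply Lemma 5 to the sets $Z_J=\operatorname{conv}\{a_i\mid i\in J\}$ and define

$$G(x)=\sum_i\alpha_i(x)a_i+\rho\,\psi(\alpha(x))\qquad(x\ne o).$$

Then $G(x)\notin-L$ and $\|G(x)-G_0(x)\|\le3\rho$. This proves (i).

(ii) Take $C,\alpha$ from Lemma 6. Apply Lemma 5 to $Z_J=G_0[E_J]$, where $E_J$ consists of the vectors supported in $J$, and define

$$G(x)=G_0\big(x-\rho\,C(x/\rho)\big)+\rho\,\psi(\alpha(x/\rho))\qquad(x\ne o). \tag{14}$$

The argument of $G_0$ has the same support as $\alpha(x/\rho)$, so $G(x)\notin-L$. Also $\|G(x)-G_0(x)\|\le2(\operatorname{Lip}G_0+1)\rho$, which gives (13) for small $\varepsilon$.

It remains to show that $x\mapsto\rho\,\Theta(x/\rho)$, with value $o$ at $o$, is Lipschitz whenever $\Theta$ is bounded and Lipschitz. At $x\ne o$ the local Lipschitz constant of $\rho$ is at most $k\rho/\|x\|\le k\varepsilon$. Hence that of $x/\rho$ is at most $(1+k)/\rho$, and that of $\rho\,\Theta(x/\rho)$ is at most

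$$k\varepsilon\sup\|\Theta\|+(1+k)\operatorname{Lip}\Theta.$$

The mapping is continuous at $o$, so this is a global Lipschitz constant.

(iii) Take a smooth $\vartheta:\mathbf R_+\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. This time put

$$m_n(x)=\|(x_n,x_{n+1},\dots)\|,\qquad C(x)_n=\vartheta(m_n(x))\,x_n.$$

The restriction of $x$ to $\{n\mid m_n(x)\le s\}$ has norm at most $s$. As in Lemma 6, it follows that $\|C(x)\|\le2$ and $\operatorname{Lip}C\le1+3\operatorname{Lip}\vartheta$. Near any point, $x-C(x)$ is supported in a fixed finite set and has smooth coordinates.

The images under $G_0$ of all finitely supported vectors span a $\sigma$-compact subspace $V$. Use (14) with the new $C$ and with $\psi$ replaced by a constant unit vector outside $V-L$. The arguments of (ii) apply, and $G$ is smooth outside $o$. At $o$ it is differentiable by (13) ∎

If $F$ is separable and only (3) is required, there are Lipschitz examples on every domain.

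**Proposition 1:** *Let $F$ be separable, let $L$ not be compactly epi-Lipschitzian, let $g_0\in-L$, and let $H$ be Lipschitz and $L$-sublinear. Then there is a Lipschitz $G$ with $G(x_0)=g_0$, $H\in A_L(G;x_0)$ and $G^{-1}[-L]=\{x_0\}$.*

**Proof:** We construct finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ with dense union and $g_0\in V_1$. Given $V_n$, the closed convex set $4^n(B\cap V_n)+L$ does not contain $B$. Separation yields a unit vector $u_n\in L^*$ whose restriction to $V_n$ has norm at most $4^{-n}$. Choose $z_n\in2B$ with $\langle u_n,z_n\rangle=1$ and include it in $V_{n+1}$. Then $(u_n)$ is weak\*-null.

Both $u_n$ and $u_{n+1}$ are at least 1 at $5z_n+2z_{n+1}$. Let $\zeta:[1,\infty)\to F$ be the polygonal path with $\zeta(1)=z_1$ and $\zeta(n+1)=5z_n+2z_{n+1}$. It is bounded and Lipschitz, and $\langle u_n,\zeta(s)\rangle\ge1$ for $n\le s\le n+1$.

Put $G_0=g_0+H$ and $G(o)=g_0$. For $x\ne o$ let $t=\min\{1,\|x\|\}$, $s=1-\log_2t$ and

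$$\omega(x)=t^2+\sum_n\theta(|s-n|)\,|\langle u_n,G_0(x)\rangle|,\qquad G(x)=G_0(x)+\omega(x)\zeta(s).$$

For $n\le s<n+1$ we have $\langle u_n,G(x)\rangle\ge t^2$, so $G(x)\notin-L$.

Only indices with $|s-n|<2$ contribute to $\omega(x)$. For these,

$$|\langle u_n,G_0(x)\rangle|\le4t^2\|g_0\|+|\langle u_n,H(x)\rangle|\le\text{const}\cdot\|x\|. \tag{15}$$

Since $s$ has local Lipschitz constant at most $2/\|x\|$, the local Lipschitz constants of $G$ outside $o$ are bounded. Also $G$ is continuous at $o$, so it is Lipschitz. If $(y',\lambda)\to(y,+0)$ with $y\ne o$, the indices contributing at $\lambda y'$ tend to infinity. The first inequality in (15) then gives $\omega(\lambda y')/\lambda\to0$, which proves (3) ∎

We can now state the characterization. Fix $g_0\in-L$ and an $L$-sublinear $H$, and let $G(x_0)=g_0$. We say that $G$ has the *tangent property* if (1) holds. We say that $G$ has the *multiplier property* if, whenever $x_0$ is a local solution of (P) and $h\in A_{\mathbf R_+}(f;x_0)$ is continuous, some $u\in L^*$ satisfies (9) with $p$ given by $H$.

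**Theorem 4:** *Let $H$ be continuous and $L$-sublinear, and let $K\ne\{o\}$.*

(i) *All continuous $G$ with $G(x_0)=g_0$ and $H\in A_L(G;x_0)$ have the tangent property if and only if* (2) *holds and $L$ is compactly epi-Lipschitzian.*

(ii) *If $H$ is Lipschitz, and $F$ is separable or $E=\ell^r(I)$, then* (i) *remains true with "Lipschitz $G$" in place of "continuous $G$".*

(iii) *Let $E$ be reflexive. All weakly $L^*$-lower semicontinuous $G$ with $G(x_0)=g_0$ that are approximated by $H$ uniformly on bounded sets have the tangent property if and only if* (2) *holds.*

*All three statements also hold for the multiplier property.*

**Proof:** Sufficiency follows from Lemma 1 and Theorem 2.

For necessity choose $y_0\in K$ and $v\in E'$ with $\langle v,y_0\rangle<0$. Each $u\in L^*$ with $\langle u,g_0\rangle=0$ satisfies $\langle u,H(y_0)\rangle\le0$, so (9) is impossible for $h=v$. Suppose that $G^{-1}[-L]\subset\ker v$. Then $y_0$ is not a tangent vector, and $o$ solves (P) with $f=v$. Thus both properties fail, and it suffices to find such a $G$ in the class considered.

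If (2) fails, take $e\notin H[E]+L+\mathbf R_+g_0$ and put

$$G(x)=g_0+H(x)-\min\{1,\langle v,x\rangle^2\}\,e.$$

This operator belongs to the respective class in all three cases. If $G(x)\in-L$ and $\langle v,x\rangle\ne0$, then a positive multiple of $e$ lies in $g_0+H(x)+L$, which is impossible.

If $L$ is not compactly epi-Lipschitzian, the operators needed in (i) and (ii) are furnished by Theorem 3 with $G_0=g_0+H$ and by Proposition 1 ∎

**Corollary:** *The F. John conditions* (10) *hold at all local solutions of all problems* (P) *with continuous $G$, with $H\in A_L(G;x_0)$ and with continuous $h\in A_{\mathbf R_+}(f;x_0)$ if and only if $L$ is compactly epi-Lipschitzian. Otherwise they fail for a problem on some $\ell^1(I)$ with linear $f$ and a Lipschitz $G$ having a surjective Fréchet derivative at $x_0$.*

**Proof:** Sufficiency follows from Lemma 1 and Theorem 1. Conversely, take a continuous linear surjection $A:\ell^1(I)\to F$ with nontrivial kernel, and a continuous linear $f$ not vanishing on $\ker A$. Apply Theorem 3(ii) to $G_0=A$. The relation $\beta f+u\circ A=o$ forces $\beta=0$ and then $u=o$ ∎

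Next we show that reflexivity in (A) cannot be replaced by any weaker property of the space.

**Theorem 5:** *The space $E$ is reflexive if and only if every weak-to-weak continuous operator $G$ from $E$ into a Banach space, with $G(x_0)=o$ and a surjective Fréchet derivative $H$ at $x_0$, has the tangent property for $L=\{o\}$. The same holds for the multiplier property.*

**Proof:** One direction is contained in Theorem 2. Let $E=E_0\times\mathbf R$ be nonreflexive, so that $E_0$ is nonreflexive too. By JAMES [13] there are bounded sequences $(e_n)$ in $E_0$ and $(v_m)$ in $E_0'$ with

$$\langle v_m,e_n\rangle=1\quad(m\le n),\qquad\langle v_m,e_n\rangle=0\quad(m>n).$$

Any weak\*-cluster point of $(v_m)$ annihilates all $e_n$. Subtracting one from each $v_m$, we may assume that $o$ is a cluster point. Put

$$\sigma(x)=1+\sum_{n\ge1}\min_{m\le n}\theta\big(3-2\langle v_m,x\rangle\big)\qquad(x\in E_0).$$

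Each $x$ has a weak neighbourhood on which $v_m<1/2$ for some $m$. All terms with $n\ge m$ vanish there. So $\sigma$ is finite and weakly continuous.

As in KLEE [15] we shift along a ray. Let $\gamma:[1,\infty)\to E_0$ be the polygonal path with $\gamma(n)=e_n$. For $n\le s<n+1$ we have $\sigma(\gamma(s))\ge n+1>s$. Hence the bounded weakly continuous mapping $\Phi=\gamma\circ\sigma$ has no fixed point. Define $G:E\to E_0$ by

$$G(x,t)=x-t^2\Phi(x/t^2)\quad(t\ne0),\qquad G(x,0)=x.$$

It is weak-to-weak continuous, has the derivative $H(x,t)=x$ at $o$, and vanishes only at $o$. Thus $(o,1)\in\ker H$ is not tangent, and $f(x,t)=t$ admits no multiplier ∎

We close with two examples which mark further limits of case (A). In both, $E=\ell^2\times\mathbf R$, $F=\ell^2$, $x_0=o$, $H(x,t)=x$ and $f(x,t)=t$. So (2) holds, and no multiplier exists.

**Example 1:** Uniformity on bounded sets cannot be replaced by (3). Let $L$ be $\{o\}$ or the positive cone, and put

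$$G(x,t)_n=n^{-2}\sin(n^2x_n)+t^2/n.$$

This operator is weakly continuous and Lipschitz on bounded sets. By dominated convergence it has the Gâteaux derivative $H$ at $o$, and so $H\in A_L(G;o)$. Feasibility implies $t^2\le1/n$ for all $n$. Hence $o$ solves (P).

**Example 2:** Theorem 2 and Robinson's theorem do not extend to sums of a weakly continuous and a smooth operator. Let $L=\{o\}$, let $Q$ be the right shift (cf. [14]), and let $e_1$ be the first unit vector. The formula

$$\Pi(\xi)_n=\operatorname{sgn}\xi_n\cdot\min\Big\{|\xi_n|,\ \max\big\{0,1-\textstyle\sum_{j<n}\xi_j^2\big\}^{1/2}\Big\}$$

defines a weakly continuous retraction of $\ell^2$ onto $B$ with $\|\Pi(\xi)\|=\min\{1,\|\xi\|\}$ (cf. BENYAMINI [2]). Put

$$G(x,t)=\big[x-t^2Q\Pi(x/t^2)\big]+(\|x\|^2-t^4)\,e_1,$$

where the bracket equals $x$ for $t=0$. The bracket is weakly continuous, the other term is a polynomial, and $G'(o)=H$.

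Let $G(x,t)=o$. If $t=0$, then $x=o$ or $\|x\|=1$. If $t\ne0$, then $\xi=x/t^2$ satisfies

$$\xi=Q\Pi(\xi)+t^2(1-\|\xi\|^2)\,e_1.$$

For $\|\xi\|\le1$ all coordinates of $\xi$ would be equal, so $\xi=o$, contradicting the equation for $\xi_1$. For $\|\xi\|>1$, taking norms gives $t^4(\|\xi\|^2-1)=1$, whence $\|x\|>1$. Thus $o$ is an isolated feasible point, and therefore a local solution.

We do not know whether Theorem 4(ii) holds for all pairs of Banach spaces.

## REFERENCES

[1] BACHIR, M., and J. BLOT: Lagrange multipliers in locally convex spaces. arXiv:2305.06736.

[2] BENYAMINI, Y.: Simultaneously continuous retractions on the unit ball of a Banach space. In: Banach space theory and its applications (Lecture Notes in Math. 991). Berlin: Springer-Verlag 1983.

[3] BENYAMINI, Y., and Y. STERNFELD: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. 88 (1983), 439–445.

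[4] BIVAS, M., M. KRASTANOV and N. RIBARSKA: On tangential transversality. arXiv:1810.01809.

[5] BORWEIN, J., Y. LUCET and B. MORDUKHOVICH: Compactly epi-Lipschitzian convex sets and functions in normed spaces. J. Convex Anal. 7 (2000), 375–393.

[6] CIBULKA, R., M. FABIAN and A. Y. KRUGER: On semiregularity of mappings. arXiv:1711.04420.

[7] CIBULKA, R., and T. ROUBAL: On ranges of non-linear operators. Set-Valued Var. Anal. 30 (2022).

[8] FABIAN, M., and D. PREISS: A generalization of the interior mapping theorem of Clarke and Pourciau. Comment. Math. Univ. Carolinae 28 (1987), 311–324.

[9] GLOVER, B. M.: A generalized Farkas lemma with applications to quasidifferentiable programming. Z. Oper. Res. 26 (1982), 125–141.

[10] HALKIN, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control 12 (1974), 229–236.

[11] HURWICZ, L., and M. K. RICHTER: Optimization and Lagrange multipliers: non-$C^1$ constraints and "minimal" constraint qualifications. Discussion Paper 280. Minneapolis: Univ. of Minnesota 1995.

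[12] IOFFE, A. D.: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Programming 58 (1993), 137–145.

[13] JAMES, R. C.: Weak compactness and reflexivity. Israel J. Math. 2 (1964), 101–119.

[14] KAKUTANI, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo 19 (1943), 269–271.

[15] KLEE, V.: Some topological properties of convex sets. Trans. Amer. Math. Soc. 78 (1955), 30–45.

[16] LAKZIAN, S.: A generalization of the inverse mapping theorem in infinite dimensions. arXiv:2604.10002.

[17] LIU, F.-C.: A note on the von Neumann-Sion minimax principle. Bull. Inst. Math. Acad. Sinica 6 (1978).

[18] NEUSTADT, L. W.: Optimization: A theory of necessary conditions. Princeton: Princeton University Press 1976.

[19] PŠENIČNYJ, B. N.: On necessary extremum conditions for nonsmooth functions (Russian). Kibernetika 6 (1977), 92–96.

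[20] ROBINSON, S. M.: Stability theory for systems of inequalities. Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), 497–513.

[21] SAINT RAYMOND, J.: Local inversion for differentiable functions and the Darboux property. Mathematika 49 (2002), 141–158.

[22] SCHEFFLER, H.-P., and W. SCHIROTZEK: Necessary optimality conditions for nonsmooth problems with operator constraints. Z. Anal. Anwendungen 7 (1988).

[23] SIMONS, S.: Two-function minimax theorems and variational inequalities for functions on compact and noncompact sets, with some comments on fixed-point theorems. Proc. Sympos. Pure Math. 45, Part 2 (1986), 377–392.

[24] ZOWE, J., and S. KURCYUSZ: Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. 5 (1979), 49–62.
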